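# Minimax Rates for Anchor Divergences in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a semantic geometry can be estimated from $N$ random anchors. Kannan, Park, and Veitch showed that the softmax anchor divergence converges uniformly to a population Bregman divergence, with dimension and temperature fixed and with no rate. We prove a finite-sample bound and a matching minimax lower bound. Up to universal constants, they have the same dependence on sample size, dimension, temperature, confidence, anchor coverage, and the distance between the embeddings being compared. On the whole sphere, at temperature $\tau\le1$, the optimal error is of order $\tau^{-1}\min\{1,e^{1/\tau}/\sqrt N\}$ in every dimension. Where the anchors have kernel density at least $1/M$, the error decays as $N^{-1/2}$ once $N$ exceeds a constant multiple of $M\log M$, regardless of dimension and temperature. For each individual anchor distribution, we also bound the required number of anchors from both sides, using the largest weight that a single anchor can receive.

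## 1 Introduction

A contrastive model maps an image to a softmax distribution over any chosen set of text anchors. Comparing these distributions gives a notion of image similarity that depends on what the anchors describe. Kannan, Park, and Veitch [KPV26, Theorem 3] showed that this construction has a population limit. For i.i.d. anchors, the KL divergence between softmax distributions converges, uniformly and almost surely, to a Bregman divergence determined by the anchor distribution.

That theorem does not say how many anchors are enough. Its proof uses a net of the sphere and constants exponential in the inverse temperature, whereas contrastive models have high dimension and low temperature. It also leaves open whether another estimator would need fewer anchors.

We answer both questions with matching upper and lower bounds. The relevant quantity is *coverage*, the kernel density of the anchors at an embedding. A single embedding with coverage $1/M$ is handled by about $M$ anchors. We show that handling all such embeddings at once costs at most an extra factor of order $\log M$, even in arbitrarily high dimension, and we find the exact order of this factor.

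Informally, a covered embedding can be described by naming a nearby anchor and a noisy displacement from it. Each part of this description costs about $\log M$ in relative entropy. The noise can be arranged so that the softmax kernel and its derivatives are reproduced exactly on average. A PAC-Bayesian inequality then turns the description cost into a uniform error bound.

The results come in three steps:

1. We bound the error of the softmax anchor divergence uniformly over covered pairs. The bound vanishes quadratically as the two embeddings approach each other, so it remains informative for near neighbors.
2. We show that no estimator improves this bound by more than a universal factor in the worst case. We also obtain the sharp rate in the theorem of [KPV26] for all sample sizes, dimensions, and temperatures.
3. We give upper and lower bounds on the number of anchors needed for each fixed anchor distribution.

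## 2 Anchor Coverage

Let $q$ be a distribution on $\mathbb S=\mathbb S^{d-1}$, with $d\ge2$, and let $\beta=1/\tau$ be the inverse temperature. Write $q[g]=\int g\,dq$ and $\kappa_q(\eta)=\log q[e^{\eta^\top\gamma}]$. The *anchor divergence* of [KPV26] is
$$
d_q(\lambda_1\|\lambda_2)=\kappa_q(\beta\lambda_2)-\kappa_q(\beta\lambda_1)-\beta\,\nabla\kappa_q(\beta\lambda_1)^\top(\lambda_2-\lambda_1). \tag{2.1}
$$
Let $\hat q$ be the empirical distribution of i.i.d. anchors $\gamma_1,\dots,\gamma_N\sim q$. Then $d_{\hat q}$ is the *softmax anchor divergence*, the KL divergence between the softmax distributions that $\lambda_1$ and $\lambda_2$ induce on these anchors. The theorem of [KPV26] states that
$$
\Delta_N:=\sup_{\lambda_1,\lambda_2\in\mathbb S}\bigl|d_{\hat q}(\lambda_1\|\lambda_2)-d_q(\lambda_1\|\lambda_2)\bigr|\longrightarrow0\quad\text{almost surely.}
$$
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

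**Definition 1.** Let $K_\lambda(\gamma)=\exp(-\beta\|\lambda-\gamma\|^2/2)$. The *coverage* of $\lambda\in\mathbb S$ is $f_q(\lambda)=q[K_\lambda]$. The *covered region* at level $M$ is
$$
\Lambda_M(q)=\{\lambda\in\mathbb S: f_q(\lambda)\ge1/M\}.
$$

On the sphere, $\kappa_q(\beta\lambda)=\beta+\log f_q(\lambda)$. Coverage is always at least $e^{-2\beta}$, so the level $M=e^{2\beta}$ gives the whole sphere for every $q$.

For $e^{\min\{1,\beta\}}\le M\le e^{2\beta}$ and $0<\delta<1$, define
$$
L=1+\min\left\{\log M,\ d\log\left(1+\frac{2\beta-\log M}{d}\right)\right\},\qquad
\varepsilon=\sqrt{\frac{M\,(L+\log(1/\delta))}{N}}, \tag{2.2}
$$
and let $\psi(r)=\min\{r,r^2\}$.

**Theorem 2** (Finite-sample convergence of the softmax anchor divergence). *Let $q$ be any distribution on $\mathbb S$, and suppose $\varepsilon\le c$. With probability at least $1-\delta$, all $\lambda_1,\lambda_2\in\Lambda_M(q)$ satisfy*
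$$
\bigl|d_{\hat q}(\lambda_1\|\lambda_2)-d_q(\lambda_1\|\lambda_2)\bigr|\le C\,\varepsilon\,\psi\Bigl(\sqrt{\beta\log M}\;\|\lambda_1-\lambda_2\|\Bigr). \tag{2.3}
$$

Appendix A gives the proof. Its main step controls $\kappa_{\hat q}-\kappa_q$, its gradient, and its Hessian over the entire covered region.

The factor $L$ is the cost of uniformity. It never exceeds $1+\log M$, it can be smaller in low dimension, and it equals $1$ at $M=e^{2\beta}$.

**Near neighbors.** The right side of (2.3) is at most $2C\varepsilon\beta\log M$ times the cosine distance $1-\lambda_1^\top\lambda_2$. If $q$ is not supported on an affine hyperplane, then $\kappa_q$ is strongly convex on the ball of radius $\beta$. For such a fixed $q$ and fixed $\beta$, the ratio $d_{\hat q}/d_q$ therefore tends to one uniformly over distinct pairs, at rate $N^{-1/2}$ in probability.

**Vanishing temperature.** Fix $k\ge1$, and suppose each embedding of interest has anchor mass at least $\tau^{k/2}$ within distance $\sqrt\tau$. Then we may take $M=e^{1/2}\tau^{-k/2}$ for small $\tau$. The error over these embeddings tends to zero in probability whenever $N\tau^{1+k/2}/\log^2(1/\tau)\to\infty$. The ambient dimension may grow arbitrarily fast.

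## 3 Bounding the Error of Every Estimator

The empirical distribution is only one way to use the anchors. One could also fit a parametric model or update a prior, as in [KPV26]. By an *estimator* we mean any rule, possibly randomized, that maps $N$ anchors to a function $\hat d$ on $\mathbb S\times\mathbb S$. The rule may depend on every parameter except $q$.

**Theorem 3** (The softmax anchor divergence is minimax optimal at every distance). *There is a universal constant $M_0$ with the following property. Let $d\ge3$, $M_0\le M\le e^{2\beta}$, $N\ge1$, $0<\delta\le1/10$, and $0<t\le2$. For every estimator, there are a finitely supported $q$ and finitely many pairs $\lambda_1,\lambda_2\in\Lambda_M(q)$ with $\|\lambda_1-\lambda_2\|\le t$ such that, with probability greater than $\delta$, one of these pairs satisfies*
$$
\bigl|\hat d(\lambda_1\|\lambda_2)-d_q(\lambda_1\|\lambda_2)\bigr|\ge c\min\{1,\varepsilon\}\,\psi\Bigl(\sqrt{\beta\log M}\;t\Bigr).
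$$

In this range, every factor in Theorem 2 is therefore necessary, including both branches of $L$ and both branches of $\psi$. The proof, in Appendix B, places many rare anchors on the sphere, each competing with a heavier neighbor. A small change in the mass of one rare anchor is statistically undetectable but changes the divergence.

For the whole sphere, the restrictions on $d$, $M$, and $\varepsilon$ can be removed.

**Corollary 4** (Sharp rate on the whole sphere). *Let $d\ge2$, $\beta>0$, $N\ge1$, and $0<\delta\le1/10$, and set*
$$
\mathcal R=\min\{\beta,\beta^2\}\,\min\left\{1,\ e^{\beta}\sqrt{\frac{\log(1/\delta)}{N}}\right\}.
$$
*For every $q$, we have $\Delta_N\le C\mathcal R$ with probability at least $1-\delta$. For every estimator, there is a two-point $q$ for which the uniform error is at least $c\mathcal R$ with probability greater than $\delta$.*

Taking $\delta=N^{-2}$ and applying the Borel–Cantelli lemma recovers the theorem of [KPV26]. For $\beta\ge1$ and constant confidence, uniform accuracy $\alpha\le c\beta$ requires $\Theta(\beta^2e^{2\beta}/\alpha^2)$ anchors in the worst case.

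## 4 Counting Anchors for a Fixed Distribution

A particular anchor distribution may be much easier than the worst case. For example, embeddings far from a tight cluster of anchors have poor coverage, yet all anchors in the cluster receive similar weights. To account for this, we measure how much weight one anchor can attract.

**Definition 5.** Let $w_\lambda=K_\lambda/f_q(\lambda)$. The *sensitivity* of an anchor is $S(\gamma)=\sup_{\lambda\in\mathbb S}w_\lambda(\gamma)$. Its *tail threshold* at level $a>0$ is
$$
W(a)=\min\bigl\{x\ge1:\ q[S\,\mathbf 1\{S>x\}]\le a\bigr\}.
$$

Let $N^\star(\alpha)$ be the least $N$ such that $\mathbb E\Delta_n\le\alpha$ for all $n\ge N$.

**Theorem 6** (Sensitivity controls the number of anchors). *For every $d\ge2$, $\beta\ge1$, distribution $q$ on $\mathbb S$, and $0<\alpha\le c$,*
$$
c\,W(C\beta\alpha)\ \le\ N^\star(\alpha)\ \le\ C\,\frac{\beta^4\log(1/\alpha)}{\alpha^2}\,W(c\alpha/\beta).
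$$

Appendix C contains the proof. The two sides differ by polynomial factors in $\beta$ and $1/\alpha$, both in front of $W$ and in its argument. None of these factors depends on the dimension.

For the uniform distribution on $\mathbb S$, the sensitivity is constant and at least $e^{\beta-\beta^2/(2d)}$. By contrast, the weights at any one embedding have second moment at most $e^{2\beta^2/d}$. At $d=1024$ and $\beta=100$, these bounds are about $e^{95}$ and $e^{20}$. Accuracy on the whole sphere can thus require far more anchors than accuracy at a fixed pair.

## 5 Discussion and Related Work

**Empirical Bregman geometry.** The anchor divergence and its uniform consistency are due to [KPV26]. Nielsen and Hadjeres [NH18] earlier studied Monte Carlo approximations of Bregman generators, and showed that under natural assumptions these are almost surely valid generators. Our results supply optimal finite-sample rates in the anchor setting.

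**Sampling in softmax attention.** The gradient $\nabla\kappa_q$ is an attention map whose values equal its keys. Bohbot et al. [Boh+25] prove uniform $N^{-1/2}$ convergence of attention for sub-Gaussian tokens, with a constant exponential in the dimension and in the squared query radius. Boursier and Boyer [BB25] give bounds averaged over queries.

The closest bound we know is that of Cohen [Coh26, Theorem 3.7]. It states that $O(e^{2\rho}/\alpha^2)$ random keys give uniform attention error $\alpha$ with constant probability, where $\rho$ is the query radius times the centered key radius. For mean-zero anchors this already has the exponent $2\beta$. In general, unit anchors can have centered radius close to $2$, and the resulting count for the divergence is $O(\beta^2e^{4\beta}/\alpha^2)$. Corollary 4 halves this exponent and is optimal. Theorem 2 adds the sharp dependence on coverage and distance. Attention coresets [LAK26; Coh26] can be smaller because they are selected with knowledge of all the keys.

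**Kernel density estimation.** Relative approximations for VC classes [LLS01], transferred to kernels [ZP17], estimate coverage on $\Lambda_M(q)$ to relative error $\alpha$ from $O(Md\log M/\alpha^2)$ samples. Proposition 9 below replaces $d\log M$ by $L$ and also controls the two derivatives needed for Theorem 2.

**Importance sampling.** Chatterjee and Diaconis [CD18] relate the sample size for a single target distribution to the tail of its likelihood ratio. Theorem 6 is an analogue for all softmax distributions at once, and it borrows their truncation idea. The notion of sensitivity comes from Langberg and Schulman [LS10].

**Proof techniques.** Dimension-free PAC-Bayesian bounds based on Gaussian perturbation are developed in [CG17], and data-dependent priors in [Riv+20], among others. Our exponential inequality is of the type in [Del09]. The Gaussian identity that reproduces the kernel also underlies positive random features [Cho+21]. The lower bound uses the standard second-moment method for testing against a mixture; see [Tsy09]. The ingredients specific to this paper are the random center in Lemma 8, the construction in Appendix B, and the two-sample argument in Appendix C.

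**Future directions.** The constants are not optimized. Theorem 3 is a worst-case statement, so it leaves room for correctly specified parametric anchor models to do better. It would be useful to quantify that gain under misspecification, and to close the gap between the two sides of Theorem 6.

## A Proof of Theorem 2

In Appendices A and B, put
$$
m=\log M,\qquad h=2\beta-m,\qquad s=\sqrt{m/\beta}.
$$
In this appendix we also write $f=f_q$, $\hat f=f_{\hat q}$, and $q_\lambda=w_\lambda q$.

### A.1 A PAC-Bayesian inequality with a random center

For a probability measure $\rho$ and a finite measure $\Pi$, let $\mathrm{KL}(\rho\|\Pi)=\mathbb E_\rho\log(d\rho/d\Pi)$.

**Lemma 7.** *Fix a probability measure $\pi$ on a space $\Omega$, a finite measure $\nu_0$ on $\mathbb R^d$, and a function $g\ge0$ with $(q+\nu_0)[g]\le5$. Let $\nu=\hat q+\nu_0$. Let $Y=Y_{z,\omega}$ be a jointly measurable family of bounded functions on $\mathbb S$, indexed by $\mathbb R^d\times\Omega$. With probability at least $1-\delta$,*
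$$
\mathbb E_\rho(\hat q-q)[Y]\le\frac12\mathbb E_\rho(\hat q+q)[Y^2]+\frac{\mathrm{KL}(\rho\,\|\,g\nu\otimes\pi)+\log(14/\delta)}{N}
$$
*for all probability measures $\rho$ on $\mathbb R^d\times\Omega$ for which the right side is finite.*

*Proof.* Let
$$
\Xi_i=Y(\gamma_i)-\tfrac12Y(\gamma_i)^2-q\bigl[Y+\tfrac12Y^2\bigr],\qquad \Xi=\sum_{i=1}^N\Xi_i.
$$
Completing the squares gives $\Xi_i\le1$. Also $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. This follows from $\log(1+y)\ge y-y^2/2$ when $y\ge0$, and from $e^y\le1+y+y^2/2$ when $y\le0$.

Hence $\mathbb Ee^{\Xi_i}\le1$, and so $\mathbb Ee^{\Xi}\le1$, for fixed $(z,\omega)$. When $z=\gamma_j$, condition on $\gamma_j$ and use $\Xi_j\le1$ to get $\mathbb E[e^\Xi\mid\gamma_j]\le e$. Therefore
$$
\mathbb E\int e^\Xi\,d(g\nu\otimes\pi)\le e\,q[g]+\nu_0[g]\le14.
$$
By Markov's inequality, the integral is at most $14/\delta$ with probability at least $1-\delta$. On that event, Jensen's inequality gives $\mathbb E_\rho\Xi-\mathrm{KL}(\rho\|g\nu\otimes\pi)\le\log(14/\delta)$ for every $\rho$ under consideration. ∎

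### A.2 Kernel moments

Call $\ell$ *admissible at* $\lambda$ if $\ell(\gamma)=a+v^\top(\gamma-\lambda)/s$ with $a^2+\|v\|^2\le1$.

**Lemma 8.** *Fix $u$ in the unit ball, and let $\nu=\hat q+q+M^{-1}\delta_u$. With probability at least $1-\delta'$, for all $\lambda\in\Lambda_M(q)$ and all $\ell_1,\ell_2$ admissible at $\lambda$,*
$$
\bigl|(\hat q-q)[K_\lambda\ell_1\ell_2]\bigr|\le C\varepsilon\,\nu[K_\lambda]+\frac{C}{N\varepsilon}\left(\log\frac e{\delta'}+\min\Bigl\{m,\ \beta\|\lambda-u\|^2+\log\bigl(M\nu[K_\lambda]\bigr)\Bigr\}\right).
$$

*Proof.* We apply Lemma 7 with
$$
\nu_0=q+M^{-1}\delta_u,\qquad g=1+\frac{K_u^2}{q[K_u^2]+1/M}.
$$
These satisfy $(q+\nu_0)[g]\le3+2$.

Let $\omega=(k,\theta,p_1,p_2)\in\mathbb N_0\times\mathbb R^d\times\mathbb R^{d+1}\times\mathbb R^{d+1}$. Under $\pi$, the coordinates are independent, $k$ has probabilities $2^{-k-1}$, and the three vectors are standard Gaussian. With $\xi=\sqrt\beta(\gamma-z)$ and $\tilde\xi=(1,(\gamma-z)/s)$, define
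$$
Y_{z,\omega}(\gamma)=\varepsilon e^{-k}\,(p_1^\top\tilde\xi)(p_2^\top\tilde\xi)\exp\left(\tfrac14\theta^\top\xi-\tfrac{17}{32}\|\xi\|^2\right).
$$
None of these choices depends on $\lambda$, $\ell_1$, or $\ell_2$.

**Choice of $\rho$.** Fix $\lambda\in\Lambda_M(q)$ and admissible $\ell_i(\gamma)=a_i+v_i^\top(\gamma-\lambda)/s$. Write $K=K_\lambda$ and $D=-\log K$. Draw $z$ from $K^{3/2}\nu/\nu[K^{3/2}]$, and set $k=\lfloor D(z)\rfloor$. Given $z$, draw $\theta,p_1,p_2$ as independent Gaussians with identity covariance and respective means
$$
4\sqrt\beta(\lambda-z),\qquad e^{k-D(z)}\bigl(\ell_1(z),v_1\bigr),\qquad\bigl(\ell_2(z),v_2\bigr).
$$
Since $m\ge\min\{1,\beta\}$, we have $\|x-y\|^2/s^2\le4+\beta\|x-y\|^2$ for $x,y$ in the unit ball. Consequently, for $x$ in the unit ball,
$$
\ell_i(x)^2\le5+2D(x),\qquad\|\xi\|^2\le4\bigl(D(\gamma)+D(z)\bigr),\qquad\|\tilde\xi\|^2\le5+\|\xi\|^2. \tag{A.1}
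$$

**Mean.** Given $z$, the exponential factor in $Y$ has mean
$$
\exp\left(\sqrt\beta(\lambda-z)^\top\xi-\tfrac12\|\xi\|^2\right)=e^{D(z)-D(\gamma)}.
$$
The two linear factors have means $e^{k-D(z)}\ell_1(\gamma)$ and $\ell_2(\gamma)$. Thus
$$
\mathbb E_\rho Y=\varepsilon K\ell_1\ell_2. \tag{A.2}
$$

**Second moment.** Given $z$, the exponential factor has second moment $e^{2D(z)-2D(\gamma)+\|\xi\|^2/16}$. Put $T=D(\gamma)+D(z)$. By (A.1), each linear factor has second moment at most $10+6T$. Hence
$$
\mathbb E_\rho[Y(\gamma)^2\mid z]\le e^2\varepsilon^2(10+6T)^2e^{-2D(\gamma)+T/4}\le C\varepsilon^2K(\gamma)^{3/2}K(z)^{-1/2},
$$
where we used $(10+6T)^2\le Ce^{T/4}$. Define
$$
R=\mathbb E_\rho K(z)^{-1/2}=\frac{\nu[K]}{\nu[K^{3/2}]}.
$$
Since $\hat q+q\le\nu$,
$$
\mathbb E_\rho(\hat q+q)[Y^2]\le C\varepsilon^2\nu[K^{3/2}]\,R=C\varepsilon^2\nu[K]. \tag{A.3}
$$
This cancellation is the reason for the exponent $3/2$.

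**Relative entropy.** Jensen's inequality gives $\mathbb E_\rho D(z)\le2\log R$. Given $z$, the relative entropy of $\omega$ with respect to $\pi$ is at most
$$
(k+1)\log2+16D(z)+\bigl(6+2D(z)\bigr)\le7+19D(z).
$$
The density of $z$ with respect to $g\nu$ is at most $R/(\nu[K]g(z))$. By the chain rule,
$$
\mathrm{KL}(\rho\|g\nu\otimes\pi)\le7+39\log R-\mathbb E_\rho\log\bigl(\nu[K]g(z)\bigr). \tag{A.4}
$$
We bound the right side in two ways.

First, $\nu$ has mass at most $3$ and $\nu[K]\ge1/M$. Hölder's inequality gives $R\le\sqrt{3/\nu[K]}\le\sqrt{3M}$. As $g\ge1$, the right side of (A.4) is at most $C(1+m)$.

Second, the atom at $u$ gives $\nu[K^{3/2}]\ge e^{-3D(u)/2}/M$, so
$$
\log R\le\log(M\nu[K])+\tfrac32D(u).
$$
The inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives $K_u^2\le e^{2D(u)}K$ and $K_u(z)^2\ge e^{-4D(z)-4D(u)}$. Since $q[K_u^2]+1/M\le\nu[K_u^2]$, it follows that
$$
\nu[K]g(z)\ge e^{-4D(z)-6D(u)}.
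$$
The right side of (A.4) is therefore also at most $C(1+D(u)+\log(M\nu[K]))$.

Insert these bounds, (A.2), and (A.3) into Lemma 7 and divide by $\varepsilon$. Replacing $\ell_1$ by $-\ell_1$ gives the absolute value. ∎

### A.3 Derivatives of the cumulant generating function

**Proposition 9.** *Let $F=\kappa_{\hat q}-\kappa_q$. If $\varepsilon\le c$, then with probability at least $1-\delta$, all $\lambda\in\Lambda_M(q)$ satisfy*
$$
|F(\beta\lambda)|\le C\varepsilon,\qquad\|\nabla F(\beta\lambda)\|\le C\varepsilon s,\qquad\|\nabla^2F(\beta\lambda)\|_{\mathrm{op}}\le C\varepsilon s^2.
$$

*Proof.* We first choose a finite set $\mathcal U$ of points $u$ at which to apply Lemma 8. Put $L_1=d\log(1+h/d)$, and note that $\min\{h,d\}\le2L_1$. If $m\le L_1$, then $m\le L$ and we take $\mathcal U=\{0\}$.

Otherwise $L=1+L_1$. Write $q[\gamma]=-bu_0$ with $u_0\in\mathbb S$ and $0\le b\le1$. Jensen's inequality gives
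$$
2\beta+\log f(\lambda)\ge\beta(1-b\lambda^\top u_0)\ge\tfrac\beta2(1-\lambda^\top u_0)=\tfrac\beta4\|\lambda-u_0\|^2.
$$
Equivalently,
$$
\beta\|\lambda-u_0\|^2\le4h+4\log(Mf(\lambda)). \tag{A.5}
$$
If $h\le d$, take $\mathcal U=\{u_0\}$. If $h>d$, take a maximal $\sqrt{d/\beta}$-separated subset of
$$
B=\bigl\{x:\|x\|\le1,\ \|x-u_0\|\le2\sqrt{h/\beta}\bigr\}.
$$
By volume comparison, it has at most $(1+4\sqrt{h/d})^d\le e^{3L_1}$ points. By (A.5), moving from $\lambda\in\Lambda_M(q)$ toward $u_0$ reaches $B$ within distance $2\sqrt{\log(Mf(\lambda))/\beta}$. Thus, whether $h\le d$ or $h>d$, some $u\in\mathcal U$ has
$$
\beta\|\lambda-u\|^2\le C\bigl(L+\log(Mf(\lambda))\bigr).
$$

In every case $\log|\mathcal U|\le3L$. Apply Lemma 8 at each $u\in\mathcal U$ with $\delta'=\delta/|\mathcal U|$. For the point $u$ associated with $\lambda$, the second term in the lemma is at most
$$
\frac{C\bigl(L+\log(1/\delta)+\log(M\nu[K_\lambda])\bigr)}{N\varepsilon}\le\frac{C\bigl(L+\log(1/\delta)\bigr)M\nu[K_\lambda]}{N\varepsilon}=C\varepsilon\,\nu[K_\lambda],
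$$
because $M\nu[K_\lambda]\ge1$. Moreover, $\nu[K_\lambda]\le\hat f(\lambda)+2f(\lambda)$. Taking $\ell_1=\ell_2=1$ shows that $\hat f(\lambda)\le2f(\lambda)$ when $\varepsilon\le c$. Hence, for all admissible $\ell_1,\ell_2$,
$$
\bigl|(\hat q-q)[w_\lambda\ell_1\ell_2]\bigr|\le C\varepsilon. \tag{A.6}
$$

Let $X=(\gamma-\lambda)/s$, $A_j=q[w_\lambda X^{\otimes j}]$, and $\hat A_j=\hat q[w_\lambda X^{\otimes j}]$ for $j=0,1,2$. By (A.6), $\|\hat A_j-A_j\|\le C\varepsilon$, with the operator norm for $j=2$. Also $A_0=1$, and
$$
q_\lambda\bigl[\|X\|^2\bigr]=\frac2m\bigl(-\log f(\lambda)-\mathrm{KL}(q_\lambda\|q)\bigr)\le2. \tag{A.7}
$$
So $\|A_1\|\le\sqrt2$ and $\|A_2\|_{\mathrm{op}}\le2$. The claim now follows from the identities, evaluated at $\beta\lambda$,
$$
F=\log\hat A_0,\qquad\frac{\nabla F}{s}=\frac{\hat A_1}{\hat A_0}-A_1,\qquad\frac{\nabla^2F}{s^2}=\frac{\hat A_2}{\hat A_0}-\frac{\hat A_1\hat A_1^\top}{\hat A_0^2}-A_2+A_1A_1^\top.\qquad∎
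$$

### A.4 From derivatives to the divergence

*Proof of Theorem 2.* Apply Proposition 9 at level $M'=\min\{e^4M,e^{2\beta}\}$. This increases $L$ by at most $4$, and $\log M'\le5m$. Its conclusions therefore hold on $\Lambda_{M'}(q)$ with the original $\varepsilon$ and $s$, after changing the constants.

Let $\lambda_1,\lambda_2\in\Lambda_M(q)$, $t=\|\lambda_1-\lambda_2\|$, and $r=\beta st=\sqrt{\beta m}\,t$. If $r\ge1$, then (2.1) bounds the error by $C\varepsilon(2+r)\le C\varepsilon r$.

Suppose $r<1$. Then $\beta t^2\le4$, since either $m\ge1$ or $\beta\le1$. Any $\lambda$ on a shortest spherical arc from $\lambda_1$ to $\lambda_2$ has $\|\lambda-\lambda_1\|\le t$. By Jensen's inequality and (A.7),
$$
\log\frac{f(\lambda)}{f(\lambda_1)}\ge\beta(\lambda-\lambda_1)^\top q_{\lambda_1}[\gamma-\lambda_1]-\frac\beta2\|\lambda-\lambda_1\|^2\ge-\sqrt2\,r-2\ge-4.
$$
The arc thus lies in $\Lambda_{M'}(q)$. Let $\eta:[0,1]\to\beta\mathbb S$ trace $\beta$ times this arc at constant speed, which is at most $2\beta t$. The fundamental theorem of calculus gives
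$$
d_{\hat q}(\lambda_1\|\lambda_2)-d_q(\lambda_1\|\lambda_2)=\int_0^1\!\!\int_0^x\eta'(x)^\top\nabla^2F(\eta(y))\,\eta'(y)\,dy\,dx.
$$
Its absolute value is at most $C\varepsilon s^2\beta^2t^2=C\varepsilon r^2$. ∎

## B Proofs of Theorem 3 and Corollary 4

### B.1 A testing bound

**Lemma 10.** *Let $q_0$ give mass $p_0>0$ to each of the distinct points $x_1,\dots,x_J$, and let $q_j=(1-a)q_0+a\delta_{x_j}$ with $0<a<1$. Suppose $\delta\le1/10$ and*
$$
Na^2/p_0\le\log J+\tfrac12\log(1/\delta). \tag{B.1}
$$
*Suppose also that there are points $x_j'$ with $d_{q_j}(x_j\|x_j')-d_{q_0}(x_j\|x_j')\ge2b>0$ for all $j$. Then for every estimator there is $q\in\{q_0,\dots,q_J\}$ under which, with probability greater than $\delta$, the error at some pair $(x_j,x_j')$ is at least $b$.*

*Proof.* Suppose not. Consider the event that $\hat d(x_j\|x_j')\ge d_{q_0}(x_j\|x_j')+b$ for some $j$. It has probability at most $\delta$ under $q_0$, and at least $1-\delta$ under each $q_j$ with $j\ge1$. For $i,j\ge1$,
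$$
q_0\left[\frac{dq_i}{dq_0}\frac{dq_j}{dq_0}\right]=1-a^2+\frac{a^2}{p_0}\mathbf 1\{i=j\}.
$$
So the likelihood ratio of $J^{-1}\sum_{j\ge1}q_j^{\otimes N}$ to $q_0^{\otimes N}$ has second moment at most $1+e^{Na^2/p_0}/J\le1+\delta^{-1/2}$. The Cauchy–Schwarz inequality gives $(1-\delta)^2\le\delta+\sqrt\delta$, which is false for $\delta\le1/10$. ∎

### B.2 Proof of Theorem 3

Let $A$ be a large universal constant, and choose $M_0\ge e^{16}$ large in terms of $A$. Fix orthonormal vectors $e_0,e_1$.

**Rare anchors.** We construct $x_1,\dots,x_J\in\mathbb S\cap e_1^\perp$ with $J\le M^{1/16}$ and $L\le C(1+\log J)$, such that
$$
x_j^\top e_0\ge\max\{0,\,1-h/\beta\},\qquad\beta\|x_i-x_j\|^2\ge4\log(AJ)\quad(i\ne j). \tag{B.2}
$$
Put $L_0=L-1$. If $e^{L_0/16}<A$, take $J=1$ and $x_1=e_0$.

Otherwise take $J=\lfloor e^{L_0/16}\rfloor$, so that $4\log(AJ)\le L_0/2$. Consider the ball of radius $\sqrt{h/(2\beta)}\le1$ in $\{e_0,e_1\}^\perp$. A maximal $\sqrt{L_0/(2\beta)}$-separated subset has at least
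$$
(h/L_0)^{(d-2)/2}\ge(1+h/d)^{(d-2)/4}\ge e^{L_0/12}\ge J
$$
points. Here we used $\log(1+x)\le x/\sqrt{1+x}$ and $d\ge3$. Choose $J$ of these points $v_j$ and set $x_j=\sqrt{1-\|v_j\|^2}\,e_0+v_j$. Then (B.2) holds.

**Base distribution.** Define angles $\varphi=\sqrt{m/(2\beta)}$ and $\vartheta=t/2$, both in $(0,1]$, and points
$$
y_j=x_j\cos\varphi+e_1\sin\varphi,\qquad x_j'=x_j\cos\vartheta+e_1\sin\vartheta.
$$
Then $\|x_j-x_j'\|\le t$. Let $q_0$ place mass $2/M$ at each $x_j$ and each $x_j'$, mass $Ae^{\beta(1-\cos\varphi)}/M$ at each $y_j$, and the remainder at $-e_0$. Masses add if $x_j'=y_j$. Since $\beta(1-\cos\varphi)\le m/4$, the prescribed masses total at most $M^{1/16}(4+AM^{1/4})/M$, which is at most $1$ for $M\ge M_0$.

For $0\le\theta\le1$,
$$
K_{x_j}(x_i\cos\theta+e_1\sin\theta)=e^{-\beta(1-\cos\theta)}\exp\left(-\tfrac\beta2\|x_i-x_j\|^2\cos\theta\right).
$$
When $i\ne j$, the last factor is at most $1/(AJ)$ by (B.2). The mass assigned to $y_j$ therefore contributes $A/M$ to $f_{q_0}(x_j)$, the other $y_i$ contribute at most $1/M$, and all $x_i$ and $x_i'$ together contribute at most $8/M$. The point $-e_0$ contributes at most $e^{h-2\beta}=1/M$. Writing $P=K_{x_j}q_0/f_{q_0}(x_j)$, we obtain
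$$
\frac AM\le f_{q_0}(x_j)\le\frac{A+10}M,\qquad P(\gamma\ne y_j)\le\frac{10}A. \tag{B.3}
$$

**Alternatives.** Let $a=c_0\min\{1,\varepsilon\}/M$ and $q_j=(1-a)q_0+a\delta_{x_j}$. With $p_0=2/M$,
$$
Na^2/p_0\le\tfrac12c_0^2\bigl(L+\log(1/\delta)\bigr).
$$
Thus (B.1) holds for a small universal $c_0\le1$. Every $x_i$ and $x_i'$ has mass at least $1/M$ under each of $q_0,\dots,q_J$, so it belongs to all of their covered regions.

The tilted distribution $K_{x_j}q_j/f_{q_j}(x_j)$ equals $(1-p)P+p\delta_{x_j}$, where by (B.3)
$$
\frac{aM}{A+11}\le p=\frac{a}{(1-a)f_{q_0}(x_j)+a}\le\frac2A. \tag{B.4}
$$

**Separation.** Fix $j$. Let $U(\gamma)=\beta(x_j'-x_j)^\top(y_j-\gamma)$ and $r=U(x_j)$. Then $U(y_j)=0$, and
$$
r\ge\beta\sin\vartheta\sin\varphi\ge\tfrac12\beta\vartheta\varphi=\frac{\sqrt{\beta m}\,t}{4\sqrt2}. \tag{B.5}
$$
On the support of $q_0$ we have $0\le e_1^\top\gamma\le\vartheta+\varphi$. Hence
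$$
0\le r-U(\gamma)=\beta\bigl[(e_1^\top\gamma)\sin\vartheta+(1-\cos\vartheta)(1-x_j^\top\gamma)\bigr]\le\beta\vartheta\varphi+2\beta\vartheta^2. \tag{B.6}
$$
By (2.1), $D_0:=d_{q_0}(x_j\|x_j')=\log P[e^{-U}]+P[U]$. The same formula holds for $q_j$ with its tilted distribution in place of $P$. Setting $\zeta=r-P[U]$, we get
$$
G:=d_{q_j}(x_j\|x_j')-D_0=\log\bigl(1-p(1-e^{-\zeta-D_0})\bigr)+p\zeta.
$$

Suppose $r\ge4$. By (B.3) and (B.6), $\zeta\ge3r/4$ for $A\ge40$. Therefore $G\ge-2p+3pr/4\ge pr/4$.

Suppose $r<4$. Then $\beta\vartheta\varphi<8\le m/2=\beta\varphi^2$, so $\vartheta\le\varphi$. By (B.5) and (B.6), $|U|\le5r\le20$ on the support of $q_0$. Using (B.3),
$$
|P[U]|\le50r/A,\qquad0\le D_0\le P[e^{-U}-1+U]\le C_1r^2/A,
$$
where $C_1$ does not depend on $A$. For large $A$, this gives $\zeta\ge r/2$ and $\zeta+D_0\le2r$. In particular, $e^{-\zeta}-1+\zeta\ge r^2/16$. Now use $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ and $e^{-\zeta-D_0}\ge e^{-\zeta}-D_0$ to obtain, for large $A$,
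$$
G\ge p\bigl(e^{-\zeta}-1+\zeta-D_0\bigr)-4p^2r^2\ge pr^2\left(\frac1{16}-\frac{C_1+8}A\right)\ge\frac{pr^2}{32}.
$$

In both cases, (B.4) and (B.5) give $G\ge c\min\{1,\varepsilon\}\psi(\sqrt{\beta m}\,t)$. Lemma 10 completes the proof. ∎

### B.3 Proof of Corollary 4

For the upper bound, take $M=e^{2\beta}$, so that $L=1$. If $\varepsilon\le c$, apply Theorem 2. Otherwise, use that every distribution on $\mathbb S$ has $\|\nabla\kappa\|\le1$ and $0\preceq\nabla^2\kappa\preceq I$. Both divergences then lie in $[0,\min\{4\beta,2\beta^2\}]$, so
$$
\Delta_N\le\min\{4\beta,2\beta^2\}. \tag{B.7}
$$

For the lower bound, fix $x\in\mathbb S$. Let $q_0$ give mass $p_0$ to $x$ and $1-p_0$ to $-x$, where $p_0/(1-p_0)=e^{-2\beta-2}$. Put $\zeta=\min\{1,e^\beta\sqrt{\log(1/\delta)/N}\}$, and define $a$ by $a/(1-a)=\zeta p_0$. Then $Na^2/p_0\le e^{-2}\log(1/\delta)$, so (B.1) holds with $J=1$.

After tilting at $x$, the log-odds $b$ of $x$ equal $-2$ under $q_0$. Under $q_1=(1-a)q_0+a\delta_x$, they equal $-2+\log(1+\zeta)\le-1$. Let $\sigma$ be the logistic function. Taylor's formula gives
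$$
d_q(x\|-x)=\int_0^{4\beta}(4\beta-y)\,\sigma'(b-y)\,dy.
$$
The function $\sigma''$ is positive on $(-\infty,0)$ and bounded below by a positive constant on $[-3,-1]$. The derivative of this integral in $b$ is therefore at least $c\psi(\beta)$ on $[-2,-1]$. The two divergences differ by at least $c\zeta\psi(\beta)=c\mathcal R$, and Lemma 10 applies. ∎

## C Proof of Theorem 6

### C.1 Upper bound

Let $a=c\alpha/\beta$, $W=W(a)$, and $\chi=\mathbf 1\{S\le W\}$. It suffices to show that $\mathbb E\Delta_N\le C\beta a$ whenever
$$
N\ge W\bigl(\beta^2+\log(1/a)\bigr)/a^2.
$$
Apply Lemma 7 with $\delta=a$, $\nu_0=0$, $g=1$, and
$$
Y_{k,\theta,p}(\gamma)=\frac aW\,e^{\beta-k}\,p^\top(1,\gamma)\,e^{\theta^\top\gamma-1/2}\chi(\gamma).
$$
Under $\pi$, the integer $k$ is geometric and $\theta,p$ are standard Gaussian, as in Lemma 8. The function does not depend on $z$, so we let $z\sim\hat q$ under $\rho$ at no cost in relative entropy.

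Given $\lambda\in\mathbb S$ and a unit vector $v\in\mathbb R^{d+1}$, write $\kappa=\kappa_q(\beta\lambda)\in[-\beta,\beta]$. Under $\rho$, take independently
$$
k=\lfloor\beta+\kappa\rfloor,\qquad\theta\sim\mathcal N(\beta\lambda,I),\qquad p\sim\mathcal N(e^{k-\beta-\kappa}v,I).
$$
The relative entropy is at most $C\beta^2$. Since $w_\lambda\chi\le W$,
$$
\mathbb E_\rho Y=\frac aW\,w_\lambda\chi\,v^\top(1,\gamma),\qquad\mathbb E_\rho Y^2\le4e^3\frac{a^2}{W^2}w_\lambda^2\chi\le C\frac{a^2}Ww_\lambda\chi.
$$
Let $E_\lambda=\|(\hat q-q)[w_\lambda\chi\,(1,\gamma)]\|$, and note that $(\hat q+q)[w_\lambda\chi]\le2+E_\lambda$. With probability at least $1-a$, Lemma 7 gives $E_\lambda\le Ca(3+E_\lambda)$ for all $\lambda$. As $a$ is small, $E_\lambda\le Ca$.

Removing $\chi$ adds at most $T=\sqrt2\,(\hat q+q)[S(1-\chi)]$ to this error, and $\mathbb ET\le3a$. If $Ca+T\le1/2$, then $F=\kappa_{\hat q}-\kappa_q$ and its gradient are bounded by $C(a+T)$ on $\beta\mathbb S$, because
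$$
F(\beta\lambda)=\log\hat q[w_\lambda],\qquad\nabla F(\beta\lambda)=\frac{\hat q[w_\lambda\gamma]}{\hat q[w_\lambda]}-q[w_\lambda\gamma].
$$
Hence $\Delta_N\le C\beta(a+T)$. If $Ca+T>1/2$, the same bound follows from (B.7). The exceptional event contributes at most $4\beta a$ to the expectation. Therefore $\mathbb E\Delta_N\le C\beta a$. ∎

### C.2 Lower bound

A Bregman divergence determines its generator only up to an affine function. We control this ambiguity by comparing two samples with their union.

Fix $n\ge N^\star(\alpha)$, and let $\hat q,\hat q'$ be independent empirical measures of size $n$. By Markov's inequality, with probability at least $1-300\alpha$, each of $\hat q$, $\hat q'$, and $(\hat q+\hat q')/2$ has uniform divergence error at most $0.01$. We first work on this event. Define
$$
G(\lambda)=(\kappa_{\hat q'}-\kappa_{\hat q})(\beta\lambda),\qquad H(\lambda)=\Bigl(\kappa_{(\hat q+\hat q')/2}-\tfrac12\kappa_{\hat q}-\tfrac12\kappa_{\hat q'}\Bigr)(\beta\lambda)=\log\cosh\frac{G(\lambda)}2.
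$$
Fixing $\lambda_1$ in (2.1) shows that each of $G$ and $H$ is within $0.02$ of an affine function on $\mathbb S$. Write $b_0+b^\top\lambda$ for the affine approximation of $G$.

By rotational invariance, $f_{\hat q}$ and $f_{\hat q'}$ have the same integral over $\mathbb S$. The sphere is connected, so $G$ vanishes somewhere. Thus $|b_0|\le\|b\|+0.02$.

Suppose $\|b\|\ge2$. Take $\lambda=b/\|b\|$ and a unit vector $\lambda'\perp b$. Since $H$ is within $0.02$ of an affine function,
$$
H(\lambda)+H(-\lambda)-H(\lambda')-H(-\lambda')\le0.08.
$$
The map $x\mapsto\log\cosh(x/2)$ is $\tfrac12$-Lipschitz. Replacing $G$ by its affine approximation therefore gives
$$
0.12\ge\log\frac{\cosh b_0+\cosh\|b\|}{\cosh b_0+1}\ge\log\left(1+e^{-0.02}\tanh^2\frac{\|b\|}2\right)>0.4,
$$
a contradiction. Hence $\|b\|<2$ and $\sup|G|\le5$ on this event. We have shown that
$$
\mathbb P(\sup G>5)\le300\alpha. \tag{C.1}
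$$

Let $p_n=q(S>2e^5n)$. If the second sample contains an anchor with $S>2e^5n$, then some $\lambda$ has $f_{\hat q'}(\lambda)>2e^5f_q(\lambda)$. Choose the first such $\lambda$ in a fixed countable dense subset of $\mathbb S$, so that it depends only on $\hat q'$. Conditionally on $\hat q'$, Markov's inequality gives $f_{\hat q}(\lambda)\le2f_q(\lambda)$ with probability at least $1/2$. In that case $G(\lambda)>5$.

By (C.1), $1-(1-p_n)^n\le600\alpha$. For $\alpha\le1/1200$, this implies $np_n\le1200\alpha$. The bound holds for every $n\ge N^\star(\alpha)$, so
$$
q(S>x)\le C\alpha/x\qquad\text{for all }x\ge x_0:=2e^5N^\star(\alpha).
$$
Finally, $S\le e^{2\beta}$, and therefore
$$
q[S\,\mathbf 1\{S>x_0\}]=x_0\,q(S>x_0)+\int_{x_0}^\infty q(S>x)\,dx\le C\alpha(1+2\beta).
$$
Thus $W(C\beta\alpha)\le2e^5N^\star(\alpha)$, which proves the lower bound. ∎
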